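# Recovering true probabilities from a calibrated ranker: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon et al. (2012) justify estimating probabilities from a ranker by showing that a calibrated model with optimal AUC is the true conditional probability. Their proof assumes a description of all optimal rankers. This paper gives a short proof from the definitions, using one conditional expectation and two independent examples. It needs no description of optimal rankers and no assumption on the distribution of scores. The same starting identity gives a sharp bound for nearly optimal rankers. It also repairs the bound of Menon et al. on training error, whose constant $1/2$ must be replaced by $\sqrt{2/3}$.

## 1. Introduction

A decision that weighs costs against benefits needs the *probability* of an outcome, whereas many learning methods only *rank* examples. Menon et al. (2012) bridge the two by training a ranker and calibrating its scores with isotonic regression. The main theorem behind this method, their Proposition 1, says that a model which is calibrated and maximizes the area under the ROC curve (AUC) outputs the true probabilities.

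We give a simpler proof of this theorem. The idea is as follows. Under an optimal ranker, any example scored at least as high as $x$ has a true probability at least that of $x$. By calibration, its *score* is then also at least the true probability of $x$. It follows that the model never underestimates. Since it is correct on average, it is exact.

Section 2 gives the definitions, and Section 3 reviews the earlier arguments. The complete proof occupies Sections 4.1 and 4.2. The remainder of Section 4 adds quantitative bounds and a comparison with prior work, and Section 5 tests the constants on examples.

Throughout, $(X,Y)$ is a random example with label $Y\in\{0,1\}$, base rate $\pi=\Pr[Y=1]\in(0,1)$ and conditional probability $\eta(x)=\Pr[Y=1\mid X=x]$. A model is a measurable map $\hat s:\mathcal X\to\mathbb R$. We write
$$S=\hat s(X),\qquad H=\eta(X).$$
Primes denote an independent copy of these variables, and $\wedge,\vee$ denote minimum and maximum.

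## 2. Background and motivation

The theorem combines two properties of a model.

**Definition 1.** *(Bamber, 1975) The AUC of $\hat s$ is*
$$\mathscr A(\hat s)=\Pr[S>S'\mid Y=1,Y'=0]+\tfrac12\Pr[S=S'\mid Y=1,Y'=0].$$
*A Bayes-optimal ranker is a model that maximizes $\mathscr A$.*

**Definition 2.** *(Schervish, 1989) A model is calibrated if $\mathbb E[Y\mid S]=S$ almost surely.*

By the tower property, calibration is equivalent to $\mathbb E[H\mid S]=S$. It implies $\mathbb ES=\mathbb EH=\pi$ and $S\in[0,1]$ almost surely.

Neither property alone gives accurate probabilities. The model $\eta/2$ ranks as well as $\eta$, and the constant model $\pi$ is calibrated.

## 3. Analysis of existing proofs

There are two established routes to the theorem.

### 3.1. Description of the optimal rankers

Menon et al. (2012) take as given that every optimal ranker is $c\circ\eta$ for a strictly increasing $c$, and then show that $c$ is the identity. This premise is too strong for general rankers: if $\eta$ is constant, every model is optimal. The valid description runs the other way, with $\eta=\phi\circ\hat s$ for a nondecreasing $\phi$ (Menon & Williamson, 2016).

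The theorem is immediate from either description, so the work lies in the description. One first shows that almost every pair is ordered correctly (Clémençon et al., 2008). On a general space, one must then construct a single function $\phi$ from this statement about pairs, and handle its jumps and exceptional sets.

### 3.2. Convex order

Wüthrich (2022, Theorem 4.5) proves the corresponding result for the Gini index, an affine function of the AUC, for continuously distributed scores. He writes the index of a calibrated model in terms of $\mathbb E|S-S'|$ and applies Jensen's inequality twice. Most of the proof concerns the case of equality, which is treated through the conditional essential infimum and supremum of $H$ given $S$.

### 3.3. Failure modes of the literal statement

Any proof must read the original statement with two standard conventions.

**Null sets.** Changing a model on a null set affects neither hypothesis. The conclusion $\hat s(x)=\eta(x)$ therefore means equality almost everywhere, which includes every $x$ of positive probability.

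**Ties.** The AUC printed by Menon et al. gives a tie full credit. Read literally, this makes the calibrated constant $\pi$ optimal, and the theorem fails unless $\eta$ is almost surely constant. Definition 1 uses the usual half credit. This keeps every model that their proof treats, since $\mathscr A(c\circ\eta)=\mathscr A(\eta)$ for strictly increasing $c$.

## 4. From rankings to probabilities

### 4.1. Ranking performance and the lower-ranked example

Draw two examples and select the one with the lower score, breaking ties with a fair coin. The first is selected with probability
$$W=\mathbf 1[S<S']+\tfrac12\mathbf 1[S=S'],$$
so the selected example is positive with probability
$$R(\hat s):=\mathbb E[WH+(1-W)H'].$$
In particular, $R(\eta)=\mathbb E[H\wedge H']$.

Exchanging the examples turns $W$ into $1-W$. Hence $R(\hat s)=2\mathbb E[HW]=2\mathbb E[YW]$ and $\pi^2=2\mathbb E[YY'W]$. Subtracting gives
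$$R(\hat s)-\pi^2=2\,\mathbb E[Y(1-Y')W]=2\pi(1-\pi)\bigl(1-\mathscr A(\hat s)\bigr).\tag{1}$$
Thus a larger AUC is the same as a smaller $R$.

### 4.2. Our proof: averaging + independence

We can now prove the theorem. Optimality is used only against the competitor $\eta$.

**Proposition 1.** *If $\hat s$ is calibrated and $\mathscr A(\hat s)\ge\mathscr A(\eta)$, then $\hat s(X)=\eta(X)$ almost surely. In particular, this holds for every calibrated Bayes-optimal ranker.*

*Proof.* By Equation 1, $\mathbb E[WH+(1-W)H']\le\mathbb E[H\wedge H']$. A weighted average is at least the minimum, so the two integrands agree almost surely. Since $W>0$ when $S\le S'$,
$$(H'-H)\,\mathbf 1[S\le S']\ge0\quad\text{a.s.}\tag{2}$$

Take the conditional expectation given $(X,S')$. By independence and calibration, this replaces $H'$ with $S'$:
$$(S'-H)\,\mathbf 1[S\le S']\ge0\quad\text{a.s.}\tag{3}$$

The same holds with the examples exchanged, so $H\wedge H'\le S\vee S'$ almost surely. By independence, for every $t$,
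$$\Pr[S<t<H]^2=\Pr[S\vee S'<t<H\wedge H']=0.\tag{4}$$
Letting $t$ range over the rationals gives $H\le S$ almost surely. As $\mathbb EH=\mathbb ES$, we have $H=S$ almost surely. $\square$

### 4.3. Guarantees for imperfect rankers

A learned ranker is rarely optimal. Equation 1 also covers this case, through a separate argument that proves Proposition 1 a second time.

**Proposition 2.** *Every calibrated model satisfies*
$$\mathbb E(S-H)^2\le\sqrt{\tfrac23\,\pi(1-\pi)\bigl(\mathscr A(\eta)-\mathscr A(\hat s)\bigr)}.$$

*Proof.* Regard $p(t)=\Pr[S>t]$ and $q(t)=\Pr[H>t]$ as elements of $L^2[0,1]$. Conditioning on $(S,S')$ gives $R(\hat s)=\mathbb E[S\wedge S']$. Since $a\wedge b=\int_0^1\mathbf 1[a>t]\,\mathbf 1[b>t]\,dt$ for $a,b\in[0,1]$,
$$R(\hat s)=\|p\|^2,\qquad R(\eta)=\|q\|^2,\qquad \langle p,q\rangle=\mathbb E[S\wedge H']\ge\mathbb E[H\wedge H']=\|q\|^2.$$
The inequality is Jensen's, applied conditionally on $(S,H')$. Expanding the square and using Equation 1,
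$$\|q-p\|^2\le\|p\|^2-\|q\|^2=2\pi(1-\pi)\bigl(\mathscr A(\eta)-\mathscr A(\hat s)\bigr).$$
Calibration also gives $\mathbb E[HS]=\mathbb ES^2$ and $\int_0^1(q-p)=0$. By Cauchy–Schwarz,
$$\mathbb E(S-H)^2=\mathbb EH^2-\mathbb ES^2=\int_0^1(2t-1)\bigl(q(t)-p(t)\bigr)\,dt\le\frac{\|q-p\|}{\sqrt3}.\tag{5}$$
The last two displays prove the claim. $\square$

The second proposition of Menon et al. concerns training error. It is the statement below with $1/2$ in place of $\sqrt{2/3}$. Section 5 shows that it is false with $1/2$, and that $\sqrt{2/3}$ is best possible.

**Proposition 3.** *Let a training set have base rate $\hat\pi\in(0,1)$, and let $\hat s$ have AUC $\mathscr A_{\rm emp}$ on it. Some model with the same empirical AUC has mean squared training error at most*
$$B=\sqrt{\tfrac23\,\hat\pi(1-\hat\pi)(1-\mathscr A_{\rm emp})}.$$
*The isotonic regression of the labels on $\hat s$ also has error at most $B$.*

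*Proof.* Let $X$ be a uniformly random index into the training set, so that $H=Y$ and $\mathscr A(\eta)=1$. The isotonic fit $Z=g(S)$ minimizes $\mathbb E(Y-g(S))^2$ over nondecreasing $g$.

As $Z$ takes finitely many values, $Z+\varepsilon h(Z)$ is feasible for any function $h$ and all small $|\varepsilon|$. Hence $\mathbb E[(Y-Z)h(Z)]=0$, so $Z$ is calibrated. Next, $\mathbb E[W\mid X]$ is a nonincreasing function of $S$, so $Z-\varepsilon\,\mathbb E[W\mid X]$ is feasible for $\varepsilon>0$. Hence $\mathbb E[(Y-Z)W]\ge0$, and
$$R(\hat s)=2\mathbb E[YW]\ge2\mathbb E[ZW]=\mathbb E[WZ+(1-W)Z']\ge\mathbb E[Z\wedge Z']=R(g\circ\hat s).$$
The fit therefore has AUC at least $\mathscr A_{\rm emp}$, and Proposition 2 bounds its error by $B$.

It remains to match the AUC exactly. If $\mathscr A_{\rm emp}=1$, the fit already does. Otherwise $B>0$, and the error of the fit is strictly below $B$. Indeed, either that error is zero, or $q-p$ is a nonzero step function, which makes Equation 5 strict. So for small $\varepsilon>0$, the model $g\circ\hat s+\varepsilon\hat s$ has error at most $B$. It is a strictly increasing transform of $\hat s$, and so has the same AUC. $\square$

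### 4.4. Comparison to existing proofs

Equations 1 and 2 are a form of the classical pairwise argument that $\eta$ is an optimal ranker (Clémençon et al., 2008). The simplification lies in Equations 3 and 4, which to our knowledge have not been used for this theorem.

The route of Section 3.1 first turns the pairwise ordering into a link function, and then uses calibration to identify that function. We apply calibration directly to the pairwise ordering, so no link has to be constructed or inverted. Compared with Section 3.2, the proof of Proposition 1 uses no convex order, no equality case of Jensen's inequality and no conditional essential bounds. It treats discrete, continuous and mixed scores alike. Once the hypothesis is written as $R(\hat s)\le R(\eta)$, it needs only that $Y$ be integrable, with $H=\mathbb E[Y\mid X]$. It therefore also proves Wüthrich's theorem for real-valued responses.

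The closest result to Proposition 2 is due to Narasimhan and Agarwal (2013). They bound the squared-error regret of a monotonically recalibrated ranker in the same form, with $8$ in place of $2/3$. In our proof, the formula for the AUC of a calibrated model and the Jensen step are as in Wüthrich (2022). The expansion of $\|q-p\|^2$ is the standard identity between the Cramér and energy distances (Székely & Rizzo, 2013). The two properties of isotonic regression reproved in Proposition 3 are also known: it is calibrated (Barlow et al., 1972), and it does not lower the empirical AUC (Fawcett & Niculescu-Mizil, 2007).

## 5. Results on examples

### 5.1. The constant $1/2$ fails

Take four distinct examples whose labels, in increasing order of score, are $1,0,1,0$. Then $\hat\pi=1/2$ and $\mathscr A_{\rm emp}=1/4$, so the bound of Menon et al. is $\sqrt3/8<1/4$.

Consider any model with empirical AUC $1/4$, whether ties receive half or full credit. At most one of the four positive–negative pairs is ordered strictly correctly. Thus one of the two ways of matching positives to negatives contains no such pair. In each pair of that matching, the positive has score $a$ and the negative has score $b\ge a$, at a cost of $(1-a)^2+b^2\ge1/2$. The mean squared error is therefore at least $1/4$, contradicting the bound.

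The original argument takes a single block of misordered examples to be the worst case, but interleaved examples can be worse.

### 5.2. The constant $\sqrt{2/3}$ is sharp

For Proposition 2, let $X=(U,V)$ be uniform on $[0,1]^2$, with $Y=\mathbf 1[V\le U]$ and $S=U$. This model is calibrated, with $\pi=1/2$ and $R(\hat s)=1/3$. Equation 1 gives $\mathscr A(\hat s)=5/6$, while $\mathscr A(\eta)=1$. Both sides of the bound equal $1/6$.

For Proposition 3, take $2m$ copies of each point $x_j=(2j-1)/(2m)$, $1\le j\le m$, and label $2j-1$ of them positive. The model $\hat s(x)=x$ predicts the label frequency at every point, so no model has smaller training error. As $m\to\infty$, its scores tend in distribution to the uniform law. Both its error and $B$ therefore tend to $1/6$.

## 6. Conclusion and future work

A calibrated optimal ranker outputs the true probabilities because it never underestimates them and has the right mean. Proving this takes one conditional expectation beyond the usual pairwise comparison. The same expression for the AUC gives sharp bounds on squared error, in the population and on the training set. A natural next question is the sharp bound for other proper losses, particularly unbounded ones such as the logistic loss.
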